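# Data-Driven Optimization with Kernels: Sharp Finite Sample Guarantees for Optimizer Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the guarantees of Bertsimas and Koduri for learning a $d$-dimensional decision rule in a reproducing kernel Hilbert space from $n$ observations. For nonsmooth convex costs and regularization weight $\lambda$, their error term has order $1/(\lambda\sqrt n)$, and the best later bound has order $1/(\lambda n)$. We prove a high probability bound, valid for every bounded kernel, that adapts to the kernel, to $d$, and to the optimal cost. For the Gaussian kernel, the unmodified method comes within a factor $1+\theta$ of the optimal regularized cost, with a leading remainder of order $d/(\theta^2\lambda n^2)$. Its regret against a rule of norm $B$ and cost $R_0$ has order $(\sqrt d\,BR_0/n)^{1/2}+\sqrt d\,B/n$, up to a power of $\log d$ in the second term. No method improves on the smaller of this rate and the classical rate $B/\sqrt n$.

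*Key words:* data-driven optimization, prescriptive analytics, kernel methods, oracle inequalities, minimax rates

## 1. Introduction

A decision maker who observes a covariate $x^0$ before an uncertain quantity $y$ is revealed would like to solve
$$\min_{z\in\mathbb R^d}\ \mathbb E[c(z;y)\mid x=x^0]. \tag{1}$$
The law of $(x,y)$ is known only through an independent sample $S=\{(x^i,y^i)\}_{i=1}^n$. In a newsvendor problem with $d$ products, $z$ is the vector of orders, $y$ is the vector of demands, and $c$ adds up shortage and surplus costs. This cost is convex and Lipschitz, but neither smooth nor strongly convex.

The optimizer prediction method of Bertsimas and Koduri (2022) returns the decision rule
$$z_S=\arg\min_{f\in\mathcal H^d}\ \frac1n\sum_{i=1}^n c(f(x^i);y^i)+\lambda\|f\|^2, \tag{2}$$
where $\mathcal H$ is a reproducing kernel Hilbert space and $\lambda>0$. We write
$$R(f)=\mathbb E\,c(f(x);y),\qquad J(f)=R(f)+\lambda\|f\|^2,\qquad V=\min_{f\in\mathcal H^d}J(f).$$

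Their Proposition 4 bounds the gap between the expected and empirical costs of $z_S$ by a term of order $1/(\lambda\sqrt n)$. Their Proposition 5 deduces asymptotic optimality when $\lambda\to0$ and $\lambda^2n/\log(1/\lambda)\to\infty$.

More is known today. For an $L$-Lipschitz cost and a kernel bounded by $\kappa^2$, the results of Nguyen-Cung and Nguyen (2026) give, with probability $1-\delta$,
$$J(z_S)\le V+C\,\frac{L^2\kappa^2\log(e/\delta)}{\lambda n}. \tag{3}$$
This bound ignores the smoothness of the kernel, the number of decisions, and how well the covariate predicts the right decision. We ask how much these three features can help.

### 1.1. Our Approach

We allow a relative error $\theta\in(0,1]$ and look for the smallest additive remainder. For the Gaussian kernel on a compact subset of $\mathbb R^p$, with $u=\lceil\log(4/\delta)\rceil$, we prove that with probability $1-\delta$,
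$$J(z_S)\le(1+\theta)V+\frac{C_KL^2}{\lambda n^2}\left(\frac{d+u^2}{\theta^2}+u\,d\log^{p+1}(ed)\right). \tag{4}$$
Throughout, $C$ is a universal constant, and $C_K$ depends only on the kernel and its domain.

The proof expands the cost around the minimizer of $J$ into a linear term and a nonnegative remainder. Nonnegativity of the cost confines the linear term to an $L^1$ ball, on which we control it by Gaussian integration by parts. We cut the remainder at the level where (2) is stable. Covering numbers handle the part below that level, and stability handles the part above it.

Section 2 discusses earlier work, and Section 3 defines two measures of kernel complexity. Sections 4 and 5 state the upper and lower bounds. Section 6 treats constraints, and Section 7 concludes. The proofs are in the electronic companion that follows the references.

## 2. Literature Review

One line of work learns decision rules from covariates. Ban and Rudin (2019) treat the newsvendor problem. Bertsimas and Villalobos Carballo (2023) carry (2) to multistage problems, and Tao et al. (2025) to risk-averse objectives. Hong et al. (2026) analyze kernel prediction of the objective.

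A second line analyzes (2) through stability, following Bousquet and Elisseeff (2002). Shalev-Shwartz et al. (2009) obtain the order $1/(\lambda n)$ in expectation. Klochkov and Zhivotovskiy (2021) obtain (3) with an extra factor $\log n$, which Nguyen-Cung and Nguyen (2026) remove. The last paper also gives faster low-noise rates under smoothness and gradient domination.

A third line proves bounds that shrink with the optimal cost. Srebro et al. (2010) do so for smooth losses, and show that no dimension-free analog holds for nonsmooth ones. Relative deviation inequalities (Haussler 1992) need no smoothness, but pay for the full metric entropy, which is linear in $d$. For scalar decisions, Steinwart and Christmann (2008, Chapter 7) give kernel-dependent bounds when the output can be clipped at a known level. We do not make that assumption. Takhanov (2026) uses Kolmogorov widths to analyze scalar regression.

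Our proofs borrow several devices:

- The split into a linear term and a Bregman divergence follows Carmon et al. (2024). They prove the rate $1/\sqrt n+d/n$, up to logarithms, for unregularized problems without covariates.
- Writing a moment of the risk as a product over fresh observations is familiar from scenario optimization (Campi and Garatti 2008).
- The localization follows Bartlett et al. (2005), and the trace computation rests on the identity of Stein (1981).
- The lower bounds use Auerbach's maximal volume argument and the methods of Assouad and Le Cam (Tsybakov 2009).

### 2.1. Contributions

Our main result is a finite sample bound for (2) that holds for every bounded kernel. For every kernel, its leading remainder is optimal among all methods up to a squared logarithm. For Gaussian and exponential kernels, and for Matérn kernels outside one borderline case, it is optimal up to a constant independent of $n$, $d$, $\lambda$ and $\theta$.

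Table 1 shows the consequence for the Gaussian kernel. The best rate available from earlier work is the smaller of the first two rows. We replace $d$ by $\sqrt d$ in the second row, remove its factors of $\log n$, and prove a matching lower bound. For example, when $R_0=0$ and $d=\sqrt n$, the rate improves from $n^{-1/2}$ to $n^{-3/4}$, up to logarithms.

**Table 1.** Regret against a rule of norm $B$ and cost $R_0$, at fixed confidence, with $a=L\kappa B$.

| Argument | Order of the regret |
|---|---|
| Stability, (3) | $a/\sqrt n$ |
| Relative deviations, costs of size $O(a)$ | $\sqrt{d\,aR_0/n}+da/n$, times powers of $\log n$ |
| This paper | $\sqrt{\sqrt d\,aR_0/n}+\sqrt{d\log^{p+1}(ed)}\;a/n$ |
| Lower bound, all methods | $\min\{a/\sqrt n,\ \sqrt{\sqrt d\,aR_0/n}+\sqrt d\,a/n\}$ |

## 3. Overview of Kernel Complexity

Let $K$ be a measurable kernel on $\mathcal X$ whose space $\mathcal H$ is separable, and let $\kappa^2=\sup_xK(x,x)\in(0,\infty)$. We write $K_x=K(x,\cdot)$ and use $|\cdot|$ for the Euclidean norm. Every $f\in\mathcal H^d$ satisfies $\|f\|_\infty:=\sup_x|f(x)|\le\kappa\|f\|$.

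**Definition 1.** The Kolmogorov widths of the kernel are
$$w_l=\inf_{\dim U\le l}\ \sup_{x\in\mathcal X}\operatorname{dist}(K_x,U),\qquad l=0,1,\dots,$$
where $U$ ranges over subspaces of $\mathcal H$. With $W_N=w_{\lfloor (N-1)/d\rfloor}$, let
$$\mathcal W(m)=\sum_{N=1}^m\frac{W_N}{\sqrt N},\qquad \mathcal W_*(m)=\max_{1\le N\le m}\sqrt N\,W_N .$$

The sum will appear in the upper bound and the maximum in the lower bound. Since $W_N$ is nonincreasing and $W_1=\kappa$,
$$\mathcal W_*(m)\le\mathcal W(m)\le(1+\log m)\,\mathcal W_*(m),\qquad \mathcal W(m)\le2\kappa\sqrt m. \tag{5}$$

**Definition 2.** Let $h(\epsilon)$ be the logarithm of the least number of $\|\cdot\|_\infty$-balls of radius $\kappa\epsilon$, centered in $\mathcal H^d$, that cover the unit ball of $\mathcal H^d$. We denote by $\Lambda_n$ any number $\Lambda\ge1$ such that
$$\int_0^{1/\sqrt\Lambda}\min\{h(\epsilon),n\}\,d\epsilon\le\sqrt\Lambda .$$

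The choice $\Lambda_n=n$ is always valid. Both measures are much smaller for the usual kernels.

**Proposition 1 (Complexity of standard kernels).** *The following hold, with the constants in $\asymp$ independent of $m$ and $d$.*

1. *If $\dim\mathcal H=k$, then $\mathcal W(m)\le2\kappa\sqrt{kd}$, and one may take $\Lambda_n=Ckd\log(ekd)$.*
2. *For the Gaussian or exponential kernel on a compact subset of $\mathbb R^p$,*
$$\mathcal W(m)^2\asymp\mathcal W_*(m)^2\asymp\min\{m,d\},$$
*and one may take $\Lambda_n=C_Kd\log^{p+1}(ed)$.*
3. *For the Matérn kernel of smoothness $\nu\ne p/2$ on a cube in $\mathbb R^p$, with $\beta=\min\{1,2\nu/p\}$,*
$$\mathcal W(m)^2\asymp\mathcal W_*(m)^2\asymp m\min\{1,d/m\}^{\beta},$$
*and one may take $\Lambda_n=C_{K,d}\,n^{1-\beta}$.*

The proof is in Section EC.4.

## 4. Guarantees for the Optimizer Prediction Method

We begin with the main result.

**Proposition 2 (Finite sample bound for optimizer prediction).** *Suppose that these conditions hold.*

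1. *For every $y$, the function $c(\cdot;y)$ is convex and $L$-Lipschitz.*
2. *The cost is nonnegative, and $\mathbb E\,c(0;y)<\infty$.*

*Fix $\lambda>0$, $\theta\in(0,1]$ and $\delta\in(0,1)$. Put $m=\lceil\theta^2n\rceil$, $u=\lceil\log(4/\delta)\rceil$, and*
$$\eta=\theta V+\frac{CL^2}{\lambda n^2}\left(\frac{(\mathcal W(m)+\kappa u)^2}{\theta^2}+\kappa^2u\Lambda_n\right). \tag{6}$$
*With probability at least $1-\delta$,*
$$J(z_S)\le V+\eta. \tag{7}$$
*If also $c(0;y)\le C_0$ for all $y$, then $V\le C_0$, and on the same event*
$$R(z_S)\le\frac1n\sum_{i=1}^nc(z_S(x^i);y^i)+2\eta+\sqrt{\frac{2C_0\big(C_0+L\kappa\sqrt{C_0/\lambda}\big)u}{n}}. \tag{8}$$

The proof occupies Sections EC.1 and EC.2. Inequality (4) is the Gaussian case of (7). Inequality (8) has the form of Proposition 4 of Bertsimas and Koduri (2022). Their error term vanishes only if $\lambda^2n\to\infty$. For the Gaussian kernel and fixed $d$, the error term in (8) vanishes whenever $\lambda n^2\to\infty$, provided $\theta\to0$ slowly.

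Bertsimas and Koduri do not list nonnegativity, although their term $\sqrt{C_0/\lambda}$ is the norm bound that it provides. Subtracting a function of $y$ from the cost does not change (2). Hence, whenever $\inf_zc(z;y)$ is integrable, we may subtract it. Then $R(f)$ is the amount that $f$ loses to a decision maker who knows $y$ in advance, so (7) is strongest when the covariate is informative.

We next turn to asymptotic optimality. Let $R^*=\mathbb E\inf_z\mathbb E[c(z;y)\mid x]$.

**Proposition 3 (Asymptotic optimality of optimizer prediction).** *In addition to Conditions 1 and 2 of Proposition 2, suppose that these conditions hold.*

1. *The set $\mathcal X\subset\mathbb R^p$ is compact, and $K$ is continuous and universal.*
2. *As $n\to\infty$, $\lambda\to0$ and $\lambda n^2/(\mathcal W(n)^2+\Lambda_n)\to\infty$.*

*Then $R(z_S)\to R^*$ in probability. In particular, $\mathbb E[c(z_S(x);y)\mid x,S]-\inf_z\mathbb E[c(z;y)\mid x]\to0$ in probability, jointly over $S$ and $x$.*

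The proof is in Section EC.2. An optimal decision need not exist or depend continuously on $x$. For every kernel, $\lambda n\to\infty$ implies the second limit in Condition 2. For the Gaussian and exponential kernels, that limit is just $\lambda n^2\to\infty$.

## 5. Lower Bounds

A *method* is any measurable, possibly randomized, map from samples to decision rules $\hat z:\mathcal X\to\mathbb R^d$. Its output need not belong to $\mathcal H^d$.

**Proposition 4 (Lower bound for all methods).** *Fix $K$, $d$, $n$, $L$, $\lambda$ and $\theta\in[n^{-1/2},1]$, and let $m=\lceil\theta^2n\rceil$. For every method, each statement below holds for some problem that satisfies the conditions of Proposition 2 and has $c(0;\cdot)$ bounded.*

1. *The expected cost satisfies*
$$\mathbb E\,R(\hat z)\ge(1+\theta)V+2^{-19}\,\frac{L^2\mathcal W_*(m)^2}{\theta^2\lambda n^2}.$$
2. *For a given $v\in(0,\theta^2n]$, with probability at least $e^{-v}/4$,*
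$$R(\hat z)\ge(1+\theta)V+2^{-19}\,\frac{L^2\kappa^2v^2}{\theta^2\lambda n^2}.$$

The proof, in Section EC.3, uses multi-item newsvendor costs. Part 1 and (5) show that the width term in (6) is optimal within a factor $C(1+\log m)^2$ for every kernel. Part 2 shows that the term $u^2/\theta^2$ is needed.

For the kernels in parts 2 and 3 of Proposition 1, the width term and the lower bound both have order
$$\frac{L^2}{\lambda n}\min\left\{1,\frac{d}{\theta^2n}\right\}^{\beta},$$
with $\beta=1$ in part 2. At fixed $d$ and fixed confidence, the term containing $\Lambda_n$ is at most of this order, so the whole bound is sharp. For the Gaussian kernel, this holds uniformly over $d\le\theta^2n$ once $\theta^2\le\log^{-(p+1)}(ed)$.

Choosing $\lambda$ and $\theta$ gives the rates in Table 1.

**Corollary 1 (Minimax regret).** *Let $K$ be the Gaussian or exponential kernel on a compact subset of $\mathbb R^p$. Consider the problems satisfying Conditions 1 and 2 of Proposition 2 for which $R_B:=\min_{\|f\|\le B}R(f)\le R_0$. Put $a=L\kappa B$.*

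1. *For a choice of $\lambda$ that depends only on $K,n,d,L,B,R_0$ and $\delta$, with probability at least $1-\delta$,*
$$R(z_S)-R_B\le C_K\left(\sqrt{\frac{(\sqrt d+u)\,aR_0}{n}}+\frac{a\big(\sqrt{ud\log^{p+1}(ed)}+u\big)}{n}\right).$$
2. *For every method, one of these problems has*
$$\mathbb E\,R(\hat z)-R_B\ge\frac1{64}\min\left\{\frac a{\sqrt n},\ \sqrt{\frac{\sqrt d\,aR_0}{n}}+\frac{\sqrt d\,a}{n}\right\}.$$

By (3), the choice $\lambda=L\kappa/(B\sqrt n)$ attains the first term of the minimum. Thus (2) is minimax optimal in $n$, $d$, $B$ and $R_0$ simultaneously, apart from a power of $\log d$ in the term of order $1/n$.

## 6. Extension to Constraints

Suppose that decisions must lie in a nonempty closed convex set $\mathcal Z$, with projection $\Pi$. Apply (2) to the classical exact penalty
$$\tilde c(z;y)=c(z;y)+L\operatorname{dist}(z,\mathcal Z),$$
and use the decision $\Pi z_S(x)$.

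The cost $\tilde c$ is convex, nonnegative and $2L$-Lipschitz. It equals $c$ on $\mathcal Z$, and $c(\Pi z;y)\le\tilde c(z;y)$. Proposition 2 applied to $\tilde c$ therefore bounds the true cost of a feasible rule. The conditional infimum of $\tilde c$ over $\mathbb R^d$ equals that of $c$ over $\mathcal Z$, so Proposition 3 gives convergence to the constrained optimum.

## 7. Conclusion

For nonsmooth convex costs and smooth kernels, optimizer prediction benefits from a small optimal cost, and its sample complexity then grows as $\sqrt d$. No other method has a better order of dependence on $d$.

Two gaps remain. For a general kernel, the width terms in our upper and lower bounds can differ by a squared logarithm. We also do not know whether the term containing $\Lambda_n$ can be reduced to the size of the width term at $\theta=1$. It exceeds that size by at most a power of $\log d$ for the Gaussian kernel and a power of $d$ for Matérn kernels.

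---

# Electronic Companion

## EC.1. Auxiliary Results

We write $\omega=(x,y)$, and use $P$ and $P_n$ for expectation and sample average over $\omega$. Let $z_\lambda$ minimize $J$.

The subdifferential of an expectation of uniformly Lipschitz convex functions on a separable Hilbert space consists of the expectations of measurable subgradients (Strassen 1965, Theorem 1, applied to directional derivatives). Hence there is a measurable $\phi(\omega)\in\mathcal H^d$ such that
$$\phi(\omega)=(g_1K_x,\dots,g_dK_x),\qquad g\in\partial c(z_\lambda(x);y),\qquad P\phi=-2\lambda z_\lambda .$$
Here $|g|\le L$. For $v,f\in\mathcal H^d$, define
$$\xi_v(\omega)=\langle\phi(\omega),v\rangle,\qquad D_f(\omega)=c(f(x);y)-c(z_\lambda(x);y)-\xi_{f-z_\lambda}(\omega).$$
Then $D_f\ge0$ and $|D_f-D_{f'}|\le2L\|f-f'\|_\infty$.

Put $\Delta=z_S-z_\lambda$, $D=D_{z_S}$ and $\gamma=L^2\kappa^2/(\lambda n)$. Expanding the squared norm gives
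$$\mathcal E:=J(z_S)-V=PD+\lambda\|\Delta\|^2. \tag{EC.1}$$
The objective in (2) is no larger at $z_S$ than at $z_\lambda$, so the same expansion gives
$$\mathcal E_n:=P_nD+\lambda\|\Delta\|^2\le(P-P_n)\xi_\Delta. \tag{EC.2}$$
Because $c\ge0$, the negative part of $\xi_\Delta$ is at most $c(z_\lambda(x);y)+D$. Also, $P\xi_\Delta=-2\lambda\langle z_\lambda,\Delta\rangle\le\lambda\|z_\lambda\|^2+\lambda\|\Delta\|^2$. Since $|\xi|=\xi+2\xi_-$,
$$P|\xi_\Delta|\le2(V+\mathcal E). \tag{EC.3}$$

The first two results below control the linear term, and the third controls $D$.

**Proposition EC.1 (Gaussian process with an absolute value offset).** *Let $\phi_1,\dots,\phi_n$ lie in a Hilbert space, and let $A_1\ge A_2\ge\dots\ge0$. Suppose that for each $N$, some subspace of dimension less than $N$ lies within distance $A_N$ of every $\phi_i$. Let $\sigma_1,\dots,\sigma_n$ be independent standard normal variables. For $\tau>0$ and every integer $m\ge\tau^2n$,*
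$$Z:=\sup_{\|v\|\le1}\sum_{i=1}^n\big(\sigma_i\langle\phi_i,v\rangle-\tau|\langle\phi_i,v\rangle|\big)\quad\text{satisfies}\quad\mathbb EZ\le\frac{15}\tau\sum_{N=1}^m\frac{A_N}{\sqrt N}.$$

*Proof.* We work in the span of the $\phi_i$. By a limiting argument, we may assume that every $A_N$ is positive. Let $k=\lfloor\log_2m\rfloor$, and put
$$a_j=A_{2^j},\qquad b_j=2^{j/2}a_j,\qquad b=\sum_{j=0}^kb_j .$$
Grouping the indices $2^{j-1}<N\le2^j$ shows that $b\le2\sum_{N\le m}A_N/\sqrt N$.

*Smoothing the offset.* The function $\psi_t(s)=\sqrt{t^2+s^2}-t$ is smooth, convex and nonnegative. It satisfies $|s|-t\le\psi_t(s)\le|s|$, and $\psi_t''(s)\ge1/(3t)$ for $|s|\le t$. For $\epsilon>0$, let
$$\psi=\frac\tau2\psi_\epsilon+\sum_{j=1}^k\tau_j\psi_{t_j},\qquad \tau_j=\frac{\tau b_{j-1}}{2b},\qquad t_j=\frac{2a_{j-1}^2}{\tau}.$$
Then $\frac\tau2(|s|-\epsilon)\le\psi(s)\le\tau|s|$. Since $Z\ge0$, homogeneity gives
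$$\frac{Z^2}2\le\max_v\Big\{\sum_i\big(\sigma_i\langle\phi_i,v\rangle-\psi(\langle\phi_i,v\rangle)\big)-\frac{\|v\|^2}2\Big\}.$$

Let $v(\sigma)$ be the maximizer, and let $s_i=\langle\phi_i,v(\sigma)\rangle$. Differentiating the optimality condition gives $\partial s_i/\partial\sigma_i=\langle\phi_i,M^{-1}\phi_i\rangle$, where
$$M=I+\sum_i\psi''(s_i)\,\phi_i\otimes\phi_i .$$
These derivatives are bounded, so Gaussian integration by parts yields
$$\frac{\mathbb EZ^2}2\le\mathbb E\sum_i\Big(\langle\phi_i,M^{-1}\phi_i\rangle-\frac\tau2|s_i|\Big)+\frac{n\tau\epsilon}2. \tag{EC.4}$$

*Bounding the trace.* Let $j(i)$ be the least $j\in\{0,\dots,k-1\}$ with $a_j^2\le\tau|s_i|/2$, and let $j(i)=k$ if there is none. Put $I_j=\{i:j(i)=j\}$. For $i\in I_0$, we use $\langle\phi_i,M^{-1}\phi_i\rangle\le\|\phi_i\|^2\le a_0^2$.

For $j\ge1$ and $i\in I_j$, we have $|s_i|<t_j$, so $\psi''(s_i)\ge\beta_j:=\tau_j/(3t_j)$. Thus $M\succeq I+\beta_jG_j$, where $G_j=\sum_{i\in I_j}\phi_i\otimes\phi_i$. By the subspace hypothesis, the eigenvalues of $G_j$ after the largest $2^j-1$ sum to at most $|I_j|a_j^2$. Therefore
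$$\sum_{i\in I_j}\langle\phi_i,M^{-1}\phi_i\rangle\le\operatorname{tr}\big(G_j(I+\beta_jG_j)^{-1}\big)\le\frac{2^j}{\beta_j}+|I_j|a_j^2=\frac{24\,b\,b_{j-1}}{\tau^2}+|I_j|a_j^2 .$$

By the definition of $j(i)$, we have $\sum_ia_{j(i)}^2\le\frac\tau2\sum_i|s_i|+na_k^2$. Moreover, $na_k^2\le ma_k^2/\tau^2\le2b^2/\tau^2$. Substituting in (EC.4) and letting $\epsilon\to0$ gives $\mathbb EZ^2\le52\,b^2/\tau^2$. The claim follows because $2\sqrt{52}<15$. ∎

**Proposition EC.2 (The linear term).** *Let $\rho,s,u>0$ and $0<\tau\le1/8$, and let $m\ge\tau^2n$ be an integer. Put $\mathcal K=\{v:\|v\|\le\rho,\ P|\xi_v|\le s\}$. With probability at least $1-e^{-u}$,*
$$Q:=\sup_{v\in\mathcal K}(P-P_n)\xi_v\le9\tau s+\frac{120\rho L(\mathcal W(m)+\kappa u)}{\tau n}.$$

*Proof.* For a subspace $U\subset\mathcal H$, we have $\operatorname{dist}(\phi(\omega),U^d)\le L\operatorname{dist}(K_x,U)$. Given the sample, Proposition EC.1 therefore applies to the vectors $\phi(\omega_i)$ with $A_N=LW_N+\epsilon$, and we let $\epsilon\to0$.

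Let $\mathcal R=\mathbb E\sup_{\mathcal K}\frac1n\sum_i\varepsilon_i\xi_v(\omega_i)$, where the $\varepsilon_i$ are independent signs. Symmetrization and contraction give
$$\mathbb EQ\le2\mathcal R,\qquad\mathbb E\sup_{\mathcal K}P_n|\xi_v|\le s+2\mathcal R.$$
A Rademacher average is at most $\sqrt{\pi/2}<4/3$ times the corresponding Gaussian average. Since $\sum_i\sigma_i\xi_v(\omega_i)\le\tau\sum_i|\xi_v(\omega_i)|+\rho Z$ on $\mathcal K$,
$$\mathcal R\le\frac43\Big(\tau(s+2\mathcal R)+\frac{15\rho L\mathcal W(m)}{\tau n}\Big).$$
As $\tau\le1/8$, this gives $\mathcal R\le2\tau s+30\rho L\mathcal W(m)/(\tau n)$.

The inequality of Bousquet (2002) implies the following. For a class bounded by $b$ in absolute value, with variances at most $\varsigma^2$, with probability at least $1-e^{-u}$,
$$Q\le2\,\mathbb EQ+\sqrt{2\varsigma^2u/n}+3bu/n .$$
Here we may take $b=L\kappa\rho$ and $\varsigma^2=bs$. The estimate $\sqrt{2bsu/n}\le\tau s+bu/(2\tau n)$ completes the proof. ∎

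**Proposition EC.3 (The nonnegative remainder).** *For every integer $u\ge1$, with probability at least $1-2e^{-u}$,*
$$\mathcal E\le11\,\mathcal E_n+1700\,\frac{\gamma u(\Lambda_n+u)}n .$$

*Proof.* Write $\Lambda=\Lambda_n$, $T=2u\gamma$ and $r=2L\kappa\|\Delta\|$, so that $0\le D\le r$.

*Step 1: the part above $T$.* Let $S$ and $S'$ differ in one observation. Adding the strong convexity inequalities for the two objectives gives
$$2\lambda\|z_S-z_{S'}\|^2\le2L\kappa\|z_S-z_{S'}\|/n.$$
Thus one replacement changes $D$ by at most $2\gamma$ at every point, and $u$ replacements change it by at most $T$.

Define $A(S)=P(D-T)_+$ and $B(S)=P_nD+ur/n$, with the convention $0/0=0$. Draw $n+u$ independent observations. For each set $G$ of $u$ indices, let $S_G$ be the sample of the other $n$ observations, and let $D^G=D_{z_{S_G}}$. Put
$$M_i=\max_G\,(D^G(\omega_i)-T)_+ .$$

Any two of these samples differ by at most $u$ replacements. Hence $M_i\le D^G(\omega_i)$ for all $i$ and $G$, and so $\sum_iM_i\le nB(S_G)$. The observations indexed by $G$ are independent of $S_G$. For each fixed $G$, it follows that
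$$\mathbb E\Big(\frac{A(S)}{B(S)}\Big)^u=\mathbb E\,\frac{\prod_{i\in G}(D^G(\omega_i)-T)_+}{B(S_G)^u}\le\mathbb E\,\frac{\prod_{i\in G}M_i}{(\sum_iM_i/n)^u}.$$

By Maclaurin's inequality, the average of $\prod_{i\in G}M_i$ over $G$ is at most $(\sum_iM_i/(n+u))^u$. The left side is therefore at most 1. By Markov's inequality, with probability at least $1-e^{-u}$,
$$P(D-T)_+\le e\Big(P_nD+\frac{ur}n\Big)\le e\Big(\mathcal E_n+\frac{\gamma u^2}n\Big). \tag{EC.5}$$
The last step uses $ur/n\le\lambda\|\Delta\|^2+\gamma u^2/n$.

*Step 2: the part below $T$.* For a fixed event $E$,
$$\mathbb E\,e^{n(P(E)-2P_n(E))/2}\le e^{nP(E)(e^{-1}-1/2)}\le1 .$$
Thus $P(E)\le2P_n(E)+2v/n$, except with probability $e^{-v}$.

For $j\ge0$ and $k\ge1$, put $\mathcal F_j=\{f:2L\kappa\|f-z_\lambda\|\le2^jT\}$ and $t_k=2^{-k}T$. The functions $D_f$ with $f\in\mathcal F_j$ have a uniform $(t_k/4)$-net whose size has logarithm at most $h(2^{-j-k-2})$. If the net element $D_{f'}$ approximates $D_f$, then
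$$\{D_f>t_k\}\subset\{D_{f'}>3t_k/4\}\subset\{D_f>t_k/2\}.$$

Write $\bar h=\min\{h,n\}$, and note that $\sum_{j\ge0,k\ge1}e^{-j-k}<1$. A union bound shows that, with probability at least $1-e^{-u}$, for all $j$, $k$ and $f\in\mathcal F_j$,
$$P(D_f>t_k)\le2P_n(D_f>t_k/2)+\frac2n\big(\bar h(2^{-j-k-2})+j+k+u\big).$$
When $h(2^{-j-k-2})>n$, this inequality is trivial and no net is needed.

For $s\ge0$, we have $\min\{s,T\}\le\sum_kt_k\mathbf 1\{s>t_k\}$ and $\sum_kt_k\mathbf 1\{s>t_k/2\}\le4s$. Multiply the last display by $t_k$ and sum over $k$. Since $\bar h$ is nonincreasing,
$$P\min\{D_f,T\}\le8P_nD_f+\frac{2T}n\Big(2^{j+3}\int_0^{2^{-j-3}}\bar h+j+2+u\Big).$$

Take $f=z_S$ and the least $j$ with $2^j\ge\max\{\sqrt\Lambda,r/T\}$. The integral is at most $\sqrt\Lambda$, and $j+2\le2^{j+1}\sqrt\Lambda$. The bracket is thus at most $20\Lambda+20\sqrt\Lambda\,r/T+u$. Using $40\sqrt\Lambda\,r/n\le\lambda\|\Delta\|^2+1600\gamma\Lambda/n$, we get
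$$P\min\{D,T\}\le8P_nD+\lambda\|\Delta\|^2+\frac\gamma n\big(80u\Lambda+4u^2+1600\Lambda\big). \tag{EC.6}$$
Adding (EC.5) and (EC.6) and using (EC.1) proves the claim. ∎

## EC.2. Proofs of the Upper Bounds

*Proof of Proposition 2.* Apply Proposition EC.2 with
$$\rho=\sqrt{\eta/\lambda},\qquad s=2(V+\eta),\qquad\tau=\theta/1600 .$$
Since $\eta\ge\theta V$, we have $9\tau s\le0.0225\,\eta$. If $C$ in (6) is large enough, the other term in the bound for $Q$ is at most $0.02\,\eta$, so $Q\le\eta/22$. For large $C$, the last term in Proposition EC.3 is also at most $\eta/2$. The conclusions of both propositions hold with probability at least $1-3e^{-u}$.

Suppose that they hold and that $\mathcal E>\eta$. By (EC.1) and (EC.3), the vector $(\eta/\mathcal E)\Delta$ belongs to $\mathcal K$. Then (EC.2) gives $\mathcal E_n\le(\mathcal E/\eta)Q\le\mathcal E/22$. Proposition EC.3 now gives $\mathcal E\le\mathcal E/2+\eta/2$, a contradiction. This proves (7).

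For (8), let $c_\lambda(\omega)=c(z_\lambda(x);y)$. We have $V\le J(0)\le C_0$. Hence $Pc_\lambda\le C_0$ and $0\le c_\lambda\le C_0+L\kappa\sqrt{C_0/\lambda}$. Chernoff's bound, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives
$$(P-P_n)c_\lambda\le\sqrt{2uPc_\lambda^2/n},$$
except with probability $e^{-u}$.

The expected cost of $z_S$ minus its empirical cost equals
$$(P-P_n)c_\lambda+(P-P_n)\xi_\Delta+\mathcal E-\mathcal E_n .$$
On the event above, $\mathcal E\le\eta$, so $\Delta\in\mathcal K$ and the second term is at most $\eta/22$. Since $\mathcal E_n\ge0$, (8) follows. The total failure probability is at most $4e^{-u}\le\delta$. ∎

*Proof of Proposition 3.* Enumerate $\mathbb Q^d$, starting from $0$. Let $f_k(x)$ be the first of the initial $k$ points that has the smallest conditional expected cost at $x$. By dominated convergence, $R(f_k)\to R^*$.

Each $f_k$ is bounded and measurable. It is therefore an $L^1$ limit of continuous rules and, by universality, of rules in $\mathcal H^d$. The cost is Lipschitz, so $\inf_{\mathcal H^d}R=R^*$, and $V\to R^*$ as $\lambda\to0$.

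For fixed $\theta$ and $\delta$, Proposition 2 gives $R^*\le R(z_S)\le(1+\theta)R^*+o(1)$ with probability at least $1-\delta$. Since $\theta$ and $\delta$ are arbitrary, $R(z_S)\to R^*$ in probability. The conditional regret is nonnegative and has mean $R(z_S)-R^*$ over $x$, so Markov's inequality gives the last assertion. ∎

## EC.3. Proofs of the Lower Bounds and the Minimax Rate

*Proof of Proposition 4.* Dividing $c$ and $\lambda$ by $L$, we may assume $L=1$.

*Choice of covariates.* Fix $N$ with $W_N>0$, and let $l=\lfloor(N-1)/d\rfloor$. Choose $x_0,\dots,x_l$ so that the volume spanned by $K_{x_0},\dots,K_{x_l}$ is at least half of its supremum. The supremum is positive because $w_l>0$.

Let $U_i$ be the span of these vectors with $K_{x_i}$ omitted. Replacing $x_i$ by any $x$ shows that $\operatorname{dist}(K_x,U_i)\le2\operatorname{dist}(K_{x_i},U_i)$. Hence $\operatorname{dist}(K_{x_i},U_i)\ge W_N/2$. Rescaling the component of $K_{x_i}$ orthogonal to $U_i$ gives $e_i\in\mathcal H$ with
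$$e_i(x_{i'})=\mathbf 1\{i=i'\},\qquad\|e_i\|\le2/W_N .$$

*The problems.* Select $N$ distinct pairs $(i,j)\in\{0,\dots,l\}\times\{1,\dots,d\}$, and give each a sign $\sigma_{ij}$. Fix $t>0$ and $q,\epsilon\in(0,1]$. An observation is generated as follows.

1. Draw a pair $(i,j)$ uniformly, and set $x=x_i$.
2. With probability $1-q$, set $y=(j,0,0)$.
3. Otherwise, set $y=(j,1,\pm t)$ with probabilities $(1\pm\epsilon\sigma_{ij})/2$.

The cost is $c(z;(j,s,b))=s|z_j-b|$.

Let $f_\sigma$ have $j$th component $t\sum_i\sigma_{ij}e_i$, where the sum runs over selected pairs. Then
$$R(f_\sigma)=qt(1-\epsilon),\qquad\mathbb E_\sigma\|f_\sigma\|^2\le4t^2N/W_N^2, \tag{EC.7}$$
where $\mathbb E_\sigma$ averages over independent uniform signs. Writing $[\cdot]$ for projection onto $[-t,t]$, every rule satisfies
$$R(\hat z)\ge qt-\frac{q\epsilon}N\sum_{(i,j)}\sigma_{ij}[\hat z_j(x_i)]. \tag{EC.8}$$

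Two laws that differ in one sign have Hellinger affinity
$$\alpha=1-\frac qN\big(1-\sqrt{1-\epsilon^2}\big)\ge1-\frac{q\epsilon^2}N.$$
The total variation distance between the corresponding laws of the sample is at most $\sqrt{1-\alpha^{2n}}\le\sqrt{2nq\epsilon^2/N}$. If $q=N/(8n\epsilon^2)\le1$, this is at most $1/2$. Each summand in (EC.8) then has mean at most $t/2$, and
$$\mathbb E_\sigma\mathbb E\,R(\hat z)\ge qt(1-\epsilon/2). \tag{EC.9}$$

*Part 1.* Let $N\le m$ attain $\mathcal W_*(m)$. Take $\epsilon=4\theta/(1+4\theta)$, so that $\theta(1-\epsilon)=\epsilon/4$ and $4\theta/5\le\epsilon\le4\theta$. Since $N\le2\theta^2n$, the value $q=N/(8n\epsilon^2)$ is at most 1. By (EC.7), (EC.9) and $V\le J(f_\sigma)$,
$$\mathbb E_\sigma\big[\mathbb E\,R(\hat z)-(1+\theta)V\big]\ge\frac{q\epsilon t}4-\frac{8\lambda t^2N}{W_N^2}.$$
At $t=q\epsilon W_N^2/(64\lambda N)$, the right side equals
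$$\frac{q^2\epsilon^2W_N^2}{512\lambda N}\ge2^{-19}\frac{NW_N^2}{\theta^2\lambda n^2}.$$
Some $\sigma$ attains at least the average.

*Part 2.* Take $N=1$, the same $\epsilon$, and $q=v/(4n\epsilon^2)\le1$. Then $q\epsilon^2\le1/4$, so $\alpha^{2n}\ge e^{-v}$. By Le Cam's inequality, the two error probabilities of any test sum to at least $\alpha^{2n}/2$. For one of the two signs, the event $\sigma_{0j}\hat z_j(x_0)\le0$ therefore has probability at least $e^{-v}/4$.

On this event, $R(\hat z)\ge qt$ by (EC.8). With $t=q\epsilon\kappa^2/(64\lambda)$, we get
$$R(\hat z)-(1+\theta)V\ge\frac{q\epsilon t}4-\frac{8\lambda t^2}{\kappa^2}=\frac{q^2\epsilon^2\kappa^2}{512\lambda}\ge2^{-17}\frac{\kappa^2v^2}{\theta^2\lambda n^2}.\qquad∎$$

*Proof of Corollary 1.* For part 1, set
$$\theta=\min\Big\{1,\sqrt{\tfrac{a(\sqrt d+u)}{nR_0}}\Big\},\qquad M=\frac{\sqrt d+u}\theta+\sqrt{u\Lambda_n},\qquad\lambda=\frac{L\kappa M}{Bn},$$
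with $\theta=1$ if $R_0=0$. Since $V\le R_B+\lambda B^2$, Propositions 1 and 2 give $R(z_S)-R_B\le\theta R_0+C_KaM/n$. This is the stated bound.

For part 2, assume $L=1$ and use the problems above with $N\le d$, $t=a/(2\sqrt N)$ and $q=N/(8n\epsilon^2)$. Here $l=0$, so $\|f_\sigma\|\le B$ for every $\sigma$. If $q\le1$, then (EC.7) and (EC.9) show that some $\sigma$ has
$$R_B\le\frac{a\sqrt N(1-\epsilon)}{16n\epsilon^2},\qquad\mathbb E\,R(\hat z)-R_B\ge\frac{a\sqrt N}{32n\epsilon}.$$
There are two cases.

- If $d\ge n$ or $R_0\le a\sqrt d/n$, take $N=\min\{d,n\}$ and $\epsilon=1$. The regret is at least $\frac1{32}\min\{a/\sqrt n,\ a\sqrt d/n\}$.
- Otherwise, take $N=d$ and $\epsilon^2=\max\{d/n,\ a\sqrt d/(nR_0)\}\le1$. The regret is at least $\frac1{32}\min\{a/\sqrt n,\ (\sqrt d\,aR_0/n)^{1/2}\}$.

In each case $q\le1$, $R_B\le R_0$, and the displayed minimum is at least half of the minimum in the statement. ∎

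## EC.4. Proof of Proposition 1

Let $U\subset\mathcal H$ be a finite-dimensional subspace with $\sup_x\operatorname{dist}(K_x,U)\le\kappa\epsilon/2$. Projecting onto $U^d$ changes an element of the unit ball of $\mathcal H^d$ by at most $\kappa\epsilon/2$ in $\|\cdot\|_\infty$. An $(\epsilon/2)$-net of the unit ball of $U^d$ then gives
$$h(\epsilon)\le d\,\dim(U)\log(5/\epsilon),\qquad0<\epsilon\le1. \tag{EC.10}$$
We also use $\int_0^b\log^j(e/\epsilon)\,d\epsilon\le C_j\,b\log^j(e/b)$ for $b\le1$. If $h(\epsilon)\le A\log^j(e/\epsilon)$ with $A\ge1$, it follows that $\Lambda_n=C_j'A\log^j(eA)$ satisfies Definition 2.

*Part 1.* We have $W_N=0$ for $N>kd$, which gives the bound on $\mathcal W$. For $\Lambda_n$, take $U=\mathcal H$ in (EC.10).

*Part 2.* Both kernels have the form $g(x)g(x')e^{b\langle x,x'\rangle}$, with $g$ bounded and $b>0$. Let $U_k$ be spanned by $g$ times the monomials of degree less than $k$, so that $\dim U_k\le k^p$. The power series of the exponential gives
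$$\operatorname{dist}(K_x,U_k)^2\le g(x)^2\sum_{j\ge k}\frac{(b|x|^2)^j}{j!}\le C_Ke^{-2k}.$$
Thus $w_l\le C_Ke^{-l^{1/p}}$, and
$$\mathcal W(m)\le2\sqrt d\sum_{l\ge0}w_l\big(\sqrt{l+1}-\sqrt l\big)\le C_K\sqrt d .$$
Together with (5) and $\mathcal W_*(m)\ge\kappa\sqrt{\min\{m,d\}}$, this proves the width estimates. Inequality (EC.10) gives $h(\epsilon)\le C_Kd\log^{p+1}(e/\epsilon)$, and hence the value of $\Lambda_n$.

*Part 3.* Here $\mathcal H$ is the Sobolev space of order $s=\nu+p/2$, with an equivalent norm. The width $w_l$ is the $(l+1)$th Gelfand number of its embedding into the continuous functions. We use two classical facts about this embedding:

- Its Gelfand numbers satisfy $w_l\asymp(l+1)^{-\nu/p}$ (Vybíral 2008).
- The scalar unit ball has uniform metric entropy $O(\epsilon^{-p/s})$ (Birman and Solomjak 1967).

The first fact gives $W_N\asymp\min\{1,d/N\}^{\nu/p}$. Summing and maximizing over $N$ yields the estimates for $\mathcal W$ and $\mathcal W_*$.

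By the second fact, covering each coordinate to accuracy $\kappa\epsilon/\sqrt d$ gives $h(\epsilon)\le C_Kd(\sqrt d/\epsilon)^{p/s}$. Therefore $\int_0^1\min\{h,n\}\le C_{K,d}\,n^{(1-\beta)/2}$, with a constant polynomial in $d$. The larger of 1 and the square of this bound is a valid $\Lambda_n$. ∎
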